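\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HY}{\mathcal{H}_{\mathcal{Y}}}
\newcommand{\HAX}{\mathcal{H}_{\mathcal{AX}}}
\newcommand{\phiY}{\phi_{\mathcal{Y}}}
\DeclareMathOperator{\tr}{tr}

\title{A Second-Moment Proof of the Doubly Robust Rate\\ for Counterfactual Policy Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The counterfactual policy mean embedding (CPME) encodes the outcome distribution of a target policy as one element of a reproducing kernel Hilbert space. The main theorem of Zenati, Bozkurt and Gretton bounds the error of its doubly robust estimator by $n^{-1/2}$ plus the product of two nuisance rates. We give a short proof built on two algebraic identities and the formula for the variance of a sum. It needs no efficiency theory, covering numbers or operator concentration, and it derives the kernel ridge regression rate that earlier arguments import. The published statement leaves the propensity estimator unspecified, and we show that some condition on it is necessary. Our theorem covers both settings on which the original argument relies, equicontinuity and cross-fitting. It also covers propensities fitted in sample by an arbitrary method from the actions and contexts, when their error is measured in sample.
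\end{abstract}

\section{Introduction}

A decision rule often has to be judged before it is deployed, from records collected under another rule. This is the problem of \emph{off-policy evaluation}. Its standard tool is the \emph{doubly robust} estimator, which corrects an outcome regression with propensity-weighted residuals \cite{dudik}.

When the whole outcome distribution matters, the same estimator can be applied to kernel features of the outcome. Counterfactual mean embeddings \cite{muandet} and their doubly robust versions \cite{fawkes,martinez,luedtke} were developed mainly for binary treatments. Zenati, Bozkurt and Gretton \cite{zenati} extended them to stochastic policies under the name CPME. Their main result \cite[Theorem~6]{zenati} is the rate $n^{-1/2}+r_{\pi_0}r_C$, where $r_{\pi_0}$ is the propensity error and $r_C$ is the rate of kernel ridge regression.

Their proof derives an efficient influence function within the theory of \cite{luedtke}. It then treats a vector-valued empirical process through covering numbers and the equicontinuity results of \cite{park}. Finally, it takes $r_C$ from Li et al.\ \cite{li}, whose analysis, like that of \cite{fischer}, uses interpolation spaces and concentration inequalities for operators. There are two known ways around the empirical process. One is to fit the nuisances on separate data \cite{luedtke,leman}. The other comes from work on \emph{balancing weights}, where the error of an augmented estimator is split into a noise term and the imbalance of the regression error \cite{wong,athey,hirshberg}. Neither supplies $r_C$. For example, Kim and Wang \cite{kimwang} take the second route with kernel ridge regression and quote the regression rate from \cite{fischer}.

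We use the balancing decomposition and make the regression step equally elementary. That step has precedents too. The comparison with the population ridge solution follows Smale and Zhou \cite{smale}, and a three-term splitting of the ridge error appears in \cite{hsu}. Bounds in expectation are given in \cite{lin} and, for the prediction risk, in the elementary analysis of Mourtada and Rosasco \cite{mourtada}. Our trace estimate is a simple substitute for their concavity argument.

This note does three things. i) It bounds the mean square error of the conditional mean operator in a few lines, for every sample size and regularization. ii) It deduces the doubly robust rate for the same estimator, regularization and smoothness range as in \cite{zenati}, without the $C^\infty$ outcome kernel that their equicontinuity lemma requires. iii) It shows by example that the rate can fail when the propensity estimator is unrestricted.

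Section~\ref{sec:cpme} fixes the setting. Sections~\ref{sec:plugin} and~\ref{sec:dr} state the results for the plug-in and doubly robust estimators, Section~\ref{sec:test} applies them to testing, and Section~\ref{sec:disc} comments on their scope. The complete proof of the main theorem consists of Appendices~\ref{app:plugin} and~\ref{app:main}.

\section{Counterfactual policy mean embeddings}
\label{sec:cpme}

We recall the framework of \cite{zenati} in abbreviated notation.

\subsection{Off-policy evaluation setting}

The observations $(x_i,a_i,y_i)_{i=1}^n$ are i.i.d.\ with law $P=P_{Y\mid X,A}\times\pi_0\times P_X$. We call $(a_i,x_i)_{i=1}^n$ the \emph{design}. The logging policy $\pi_0$ and the target policy $\pi$ are conditional densities with respect to a common measure on $\mathcal A$. We write $\nu(\pi)$ for the law of $Y$ under $P_{Y\mid X,A}\times\pi\times P_X$. Given an estimate $\hat\pi_0$ of $\pi_0$, the true and estimated weights are
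\[
w=\pi/\pi_0,\qquad \hat w=\pi/\hat\pi_0 .
\]
For a function $h$ of one observation, $P_nh$ is its sample mean and $Ph$ is its integral, with fitted quantities held fixed. For a possibly random $t_n\ge0$, $U_n=O_p(t_n)$ means that for each $\delta>0$ there is a constant $K_\delta$ such that $\Pr(\|U_n\|>K_\delta t_n)\le\delta$ for all large $n$. This is the sense of ``with high probability'' in which the proof in \cite{zenati} concludes. The symbol $\lesssim$ hides constants that depend only on those in the assumptions.

\subsection{Embeddings}

Let $\HAX$ and $\HY$ be reproducing kernel Hilbert spaces on $\mathcal A\times\mathcal X$ and $\mathcal Y$, with feature maps $\phi=\phi(a,x)$ and $\phiY=\phiY(y)$. The CPME and the policy-averaged feature are
\[
\chi(\pi)=\int\phiY\,d\nu(\pi),\qquad g(x)=\int\phi(a,x)\,\pi(da\mid x).
\]
With $(u\otimes h)h'=\langle h,h'\rangle u$, put $\Sigma=P[\phi\otimes\phi]$ and $\hat\Sigma=P_n[\phi\otimes\phi]$. The Hilbert--Schmidt norm is written $\|\cdot\|_{S_2}$.

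\begin{assum}[Regularity, source condition and spectral decay]
\label{as:rkhs}
i) The spaces $\mathcal A,\mathcal X,\mathcal Y$ are Polish, the kernels are continuous, and $\|\phi\|,\|\phiY\|\le\kappa$.
ii) $\E[\phiY(Y)\mid A,X]=C\phi(A,X)$, where $C=G\Sigma^{(c-1)/2}$ for some $c\in(1,3]$ and some operator $G$ with $\|G\|_{S_2}\le B$.
iii) The positive eigenvalues of $\Sigma$, in decreasing order, satisfy $\sigma_j\le Kj^{-b}$ for some $b>0$.
\end{assum}

By i), both Hilbert spaces are separable. The ranges $b\in(0,1]$ and $b\ge1$ both occur in \cite{zenati}, so we allow every $b>0$.

\subsection{Identification}

Consistency and conditional exchangeability give $\nu(\pi)$ its causal meaning and play no further role. The analysis uses only the following bounds.

\begin{assum}[Positivity and bounded densities]
\label{as:pos}
There are constants $\eta,M>0$ such that $\pi_0,\hat\pi_0\ge\eta$ and $\pi,\pi_0\le M$.
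\end{assum}

All four bounds are used in the proof in \cite{zenati}. The lower bounds are its strong positivity and estimated positivity assumptions. The upper bounds enter its lemmas on the influence function error and on the remainder. If $\hat\pi_0\ge\eta$ holds only with probability tending to one, replace $\hat\pi_0$ by $\max(\hat\pi_0,\eta)$; we never use that it integrates to one.

Let $\varepsilon=\phiY-C\phi$. Given the design, the residuals $\varepsilon_i$ are independent and centered, with $\|\varepsilon_i\|\le2\kappa$ and second moment at most $\kappa^2$. Changing measure from $\pi$ to $\pi_0$ gives
\begin{equation}
Pg=P[w\phi],\qquad \chi(\pi)=P[w\phiY]=C\,Pg .
\label{eq:ident}
\end{equation}

\section{The plug-in estimator}
\label{sec:plugin}

The ridge estimate of the conditional mean operator $C$ is
\[
\hat C=P_n[\phiY\otimes\phi]\,(\hat\Sigma+\lambda)^{-1}.
\]
The regularization and the rate in \cite{zenati} are
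\begin{equation}
\lambda=n^{-1/(c+1/b)},\qquad r_C=\lambda^{(c-1)/2}=n^{-(c-1)/\{2(c+1/b)\}} .
\label{eq:lambda}
\end{equation}

\begin{lemma}[Error of the conditional mean operator]
\label{lem:ridge}
Under Assumption~\ref{as:rkhs}, for all $n\ge1$ and $\lambda>0$,
\begin{equation}
\big(\E\|\hat C-C\|_{S_2}^2\big)^{1/2}
\le B\lambda^{(c-1)/2}+\frac{\kappa\|C\|_{S_2}}{\sqrt{n\lambda}}
+\frac{\kappa}{\lambda\sqrt n}\Big(\sum_j\min(\lambda,\sigma_j)\Big)^{1/2}.
\label{eq:ridge}
\end{equation}
For $\lambda$ as in \eqref{eq:lambda}, the right side is $\lesssim r_C$.
\end{lemma}

The rate is that of \cite{li}; Appendix~\ref{app:plugin} proves it from scratch. The plug-in estimator $\hat C\,P_ng$ has error $(\hat C-C)P_ng+C(P_n-P)g$, which is therefore $O_p(r_C)$, as in \cite[Theorem~5]{zenati}. The doubly robust correction improves on this by replacing $P_ng$ in the first term with a vector of small norm.

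\section{The doubly robust estimator}
\label{sec:dr}

The estimator of \cite{zenati} is $\hat\chi_{dr}(\pi)=P_n\hat f$, where the summand and its oracle version are
\[
\hat f=\hat w\,(\phiY-\hat C\phi)+\hat Cg,\qquad f=w\varepsilon+Cg .
\]
The propensity error in \cite{zenati} is the $L^2(\pi\times P_X)$ norm of $1/\hat\pi_0-1/\pi_0$. We also use its sample analogue:
\[
r_{\pi_0}^2=P\big[w\,(1/\hat\pi_0-1/\pi_0)^2\big],\qquad
\hat r_{\pi_0}^2=P_n\big[w\,(1/\hat\pi_0-1/\pi_0)^2\big].
\]

\begin{thm}[Rate of the doubly robust estimator]
\label{thm:main}
Let Assumptions~\ref{as:rkhs} and~\ref{as:pos} hold, and take $\lambda$ as in \eqref{eq:lambda}. However $\hat\pi_0$ is obtained,
\begin{equation}
\hat\chi_{dr}(\pi)-\chi(\pi)=P_n[\hat w\varepsilon]+O_p\big(n^{-1/2}+r_C\,P_n|\hat w-w|\big).
\label{eq:general}
\end{equation}
Moreover,
\begin{equation}
\|\hat\chi_{dr}(\pi)-\chi(\pi)\|_{\HY}=O_p\big(n^{-1/2}+r_{\pi_0}\,r_C\big)
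\label{eq:rate}
\end{equation}
in each of the following cases.
\begin{enumerate}[label=\roman*),nosep]
\item \emph{In-sample fitting:} $\hat\pi_0$ is any function of the design, and $r_{\pi_0}$ is replaced by $\hat r_{\pi_0}$.
\item \emph{Sample splitting:} $\hat\pi_0$ is fitted on independent data, or is cross-fitted.
\item \emph{Donsker weights:} with probability tending to one, $\hat w$ lies in a fixed, uniformly bounded $P$-Donsker class of functions of $(a,x)$.
\item \emph{Equicontinuity:} $(P_n-P)(\hat f-f)=O_p(n^{-1/2})$.
\end{enumerate}
\end{thm}

Cross-fitting means averaging over a fixed number of folds of comparable size, with $\hat\pi_0$ fitted outside the current fold and $r_{\pi_0}$ the largest of the resulting errors. The operator $\hat C$ may be cross-fitted as well, or fitted on the full sample.

The proof is in Appendix~\ref{app:main}. The argument of \cite{zenati} passes through either cross-fitting or condition iv) with $o_p$ in place of $O_p$, so both of its settings are included, with the same $r_{\pi_0}$. Cases i) and iii) give the rate without splitting the sample and without assuming equicontinuity. Case i) places no restriction on the complexity of the propensity model, and it applies in particular when the propensity error is measured in the supremum norm.

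The statement of \cite[Theorem~6]{zenati} does not say how $\hat\pi_0$ is fitted. Read as a claim about every $\hat\pi_0$, it is false.

\begin{prop}[A condition on the propensity estimator is necessary]
\label{prop:counter}
There is a model with a Gaussian outcome kernel, satisfying Assumption~\ref{as:rkhs} with $c=3$ and $b=1$, in which the following occur under Assumption~\ref{as:pos}.
a) For some $\hat\pi_0$ computed from the design, $r_{\pi_0}=0$ but the error of $\hat\chi_{dr}(\pi)$ has exact order $n^{-1/4}$.
b) For some $\hat\pi_0$ that uses the outcomes, $\hat\chi_{dr}(\pi)$ is inconsistent although $r_C\|1/\hat\pi_0-1/\pi_0\|_\infty\to0$.
\end{prop}

The model is given in Appendix~\ref{app:counter}. Condition iv) must fail in example a), so the equicontinuity lemma of \cite{zenati} also needs a hypothesis on $\hat\pi_0$.

\section{Testing}
\label{sec:test}

The same estimates justify the cross U-statistic test of \cite{zenati}, which builds on \cite{kimramdas,martinez}. For two target policies, let $\varphi=f_\pi-f_{\pi'}$. Split the sample at $m=\lfloor n/2\rfloor$ and estimate $\varphi$ within each half, using that half only. Let $\tau$ and $\tau'$ be the sample means of these two estimates, each multiplied by the square root of its sample size. Let $\hat\Gamma$ be the empirical covariance operator of the first estimate. The statistic of \cite{zenati} can then be written
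\[
T^\dagger=\langle\tau,\tau'\rangle\big/\langle\hat\Gamma\tau',\tau'\rangle^{1/2}.
\]

\begin{prop}[Null distribution of the test statistic]
\label{prop:test}
Let case i) of Theorem~\ref{thm:main} hold for both policies on each half. Suppose that $\nu(\pi)=\nu(\pi')$, that $P\|\varphi\|^2>0$, and that $\hat r_{\pi_0}r_C=o_p(n^{-1/2})$ on each half. Then $T^\dagger\rightsquigarrow\mathcal N(0,1)$. If $c<3$, the condition $\hat r_{\pi_0}r_C=O_p(n^{-1/2})$ suffices.
\end{prop}

This version of \cite[Theorem~7]{zenati} is proved in Appendix~\ref{app:test}. Its non-degeneracy condition is equivalent to that of \cite{martinez}. The statement in \cite{zenati} allows a product of order $n^{-1/2}$ at $c=3$ as well, which we do not claim.

\section{Discussion}
\label{sec:disc}

The proof is short for two reasons. First, the regression error is a linear operator, so it can be taken outside a sample mean even when it was fitted on that sample. Second, each term of the ridge error can be bounded without showing that $(\hat\Sigma+\lambda)^{-1}$ is comparable to $(\Sigma+\lambda)^{-1}$, which is the step that usually calls for operator concentration. Both points use the assumption, shared with \cite{zenati}, that the conditional mean is represented by a Hilbert--Schmidt operator. The argument does not cover the misspecified range $c<1$.

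\appendix
\section*{Appendix}

The proofs follow the order of the main text.
\begin{itemize}[nosep,label={--}]
\item Appendix~\ref{app:plugin}: the regression bound of Section~\ref{sec:plugin}.
\item Appendix~\ref{app:dr}: the main theorem and the counterexample of Section~\ref{sec:dr}, then two optional refinements.
\item Appendix~\ref{app:test}: the test of Section~\ref{sec:test}.
\end{itemize}
\smallskip
Throughout, we use that independent square-integrable vectors $\zeta_i$ in a separable Hilbert space satisfy
\begin{equation}
\E\Big\|\frac1n\sum_{i=1}^n(\zeta_i-\E\zeta_i)\Big\|^2\le\frac1{n^2}\sum_{i=1}^n\E\|\zeta_i\|^2 ,
\label{eq:var}
\end{equation}
because the cross terms vanish. Markov's inequality turns such bounds into $O_p$ statements.

\section{Analysis of the Plug-in Estimator}
\label{app:plugin}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Put $R=(\hat\Sigma+\lambda)^{-1}$ and $D=\lambda C(\Sigma+\lambda)^{-1}$. Substituting $\phiY=C\phi+\varepsilon$ into $\hat C$ gives $\hat C-C=-\lambda CR+P_n[\varepsilon\otimes R\phi]$. Since $\lambda C=D(\hat\Sigma+\lambda)-D(\hat\Sigma-\Sigma)$,
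\begin{equation}
\hat C-C=-D+D(\hat\Sigma-\Sigma)R+P_n[\varepsilon\otimes R\phi].
\label{eq:split}
\end{equation}
We bound these three terms by the three terms of \eqref{eq:ridge}.

\emph{Bias.} For $t\ge0$ and $s\in[0,1]$ we have $\lambda t^s/(t+\lambda)\le\lambda^s$. Taking $s=(c-1)/2$ and $s=1/2$ gives
\[
\|D\|_{S_2}\le B\lambda^{(c-1)/2},\qquad P\|D\phi\|^2=\|D\Sigma^{1/2}\|_{S_2}^2\le\lambda\|C\|_{S_2}^2 .
\]

\emph{Random design.} We have $D(\hat\Sigma-\Sigma)=(P_n-P)[D\phi\otimes\phi]$ and $\|R\|_{\mathrm{op}}\le1/\lambda$. By \eqref{eq:var},
\[
\E\|D(\hat\Sigma-\Sigma)R\|_{S_2}^2\le\frac{\kappa^2P\|D\phi\|^2}{n\lambda^2}\le\frac{\kappa^2\|C\|_{S_2}^2}{n\lambda}.
\]

\emph{Noise.} Let $Q=\lambda^2R\hat\Sigma R$, so that $P_n\|R\phi\|^2=\lambda^{-2}\tr Q$. Since $\lambda^2t/(t+\lambda)^2\le\min(\lambda,t)$, we have both $Q\preceq\lambda I$ and $Q\preceq\hat\Sigma$. A unit eigenvector $e$ of $\Sigma=\E\hat\Sigma$ with eigenvalue $\sigma\ge0$ therefore satisfies $\E\langle e,Qe\rangle\le\min(\lambda,\sigma)$. Apply \eqref{eq:var} conditionally on the design, and compute the trace in an eigenbasis of $\Sigma$:
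\[
\E\|P_n[\varepsilon\otimes R\phi]\|_{S_2}^2\le\frac{\kappa^2\,\E\tr Q}{n\lambda^2}\le\frac{\kappa^2}{n\lambda^2}\sum_j\min(\lambda,\sigma_j).
\]
This proves \eqref{eq:ridge}.

Now take $\lambda$ as in \eqref{eq:lambda}, so that $\lambda\le1$ and $1/n=\lambda^{c+1/b}$. The last sum is $\lesssim\lambda^{1-1/b}$. Indeed, for $b\le1$ it is at most $\tr\Sigma\le\kappa^2$, and for $b>1$ it is at most $\int_0^\infty\min(\lambda,Kt^{-b})\,dt=\frac b{b-1}K^{1/b}\lambda^{1-1/b}$. Each term of \eqref{eq:ridge} is thus $\lesssim\lambda^{(c-1)/2}=r_C$.
\end{proof}

\section{Analysis of the Doubly Robust Estimator}
\label{app:dr}

\subsection{Consistency proof}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substituting $\phiY=C\phi+\varepsilon$ into $\hat f$ gives
\begin{equation}
\hat f=\hat w\varepsilon+Cg+(\hat C-C)(g-\hat w\phi).
\label{eq:pointwise}
\end{equation}
Average over the sample and use \eqref{eq:ident}:
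\begin{equation}
\begin{aligned}
\hat\chi_{dr}(\pi)-\chi(\pi)&=P_n[\hat w\varepsilon]+C(P_n-P)g+(\hat C-C)v,\\
v&=(P_n-P)[g-w\phi]+P_n[(w-\hat w)\phi].
\end{aligned}
\label{eq:balance}
\end{equation}
The functions $g$ and $g-w\phi$ are fixed and bounded, so their centered means are $O_p(n^{-1/2})$ by \eqref{eq:var}. Hence $\|v\|\le O_p(n^{-1/2})+\kappa P_n|\hat w-w|$. As $\|(\hat C-C)v\|\le\|\hat C-C\|_{S_2}\|v\|$ and $r_C\le1$, Lemma~\ref{lem:ridge} yields \eqref{eq:general}.

It remains to read off \eqref{eq:rate}. Since $\pi^2=\pi\pi_0w\le M^2w$,
\begin{equation}
P(\hat w-w)^2\le M^2r_{\pi_0}^2,\qquad P_n(\hat w-w)^2\le M^2\hat r_{\pi_0}^2 .
\label{eq:weights}
\end{equation}
In particular, $P|\hat w-w|\le Mr_{\pi_0}$ and $P_n|\hat w-w|\le M\hat r_{\pi_0}$.

i) Given the design, the weights are fixed and at most $M/\eta$. So $P_n[\hat w\varepsilon]=O_p(n^{-1/2})$ by \eqref{eq:var}.

ii) Condition on the independent estimate $\hat\pi_0$. Then $P_n[\hat w\varepsilon]=O_p(n^{-1/2})$ by \eqref{eq:var}, and $P_n|\hat w-w|=O_p(P|\hat w-w|)$ by Markov's inequality. Under cross-fitting, argue in this way on each fold. This is allowed because \eqref{eq:balance} holds for any operator $\hat C$, and \eqref{eq:ridge} is still $\lesssim r_C$ for a training sample of size proportional to $n$.

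iii) Call the class $\mathcal W$. Lipschitz images and pairwise products of uniformly bounded Donsker classes are Donsker \cite[Theorem~2.10.6, Example~2.10.8]{vdvw}. The class $\{\langle h,\varepsilon\rangle:\|h\|\le1\}$ is Donsker, since this is the central limit theorem for the bounded Hilbert-valued variable $\varepsilon$ \cite[Example~1.8.5]{vdvw}. Thus $P_n[u\varepsilon]=(P_n-P)[u\varepsilon]$ and $(P_n-P)|u-w|$ are $O_p(n^{-1/2})$ uniformly in $u\in\mathcal W$. Take $u=\hat w$.

iv) The hypothesis and \eqref{eq:var} give $(P_n-P)\hat f=O_p(n^{-1/2})$. Integrating \eqref{eq:pointwise} against $P$ gives $P\hat f-\chi(\pi)=(\hat C-C)P[(w-\hat w)\phi]=O_p(r_Cr_{\pi_0})$.
\end{proof}

\subsection{Unrestricted propensity estimators}
\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $X$, $A$ and $Y$ be independent and uniform on $[0,1]$, $\{0,1\}$ and $\{-1,1\}$, and let $\pi=\pi_0=1/2$. Use a Gaussian kernel on $\mathcal Y=[-1,1]$ and the constant kernel $1$ on $\mathcal A\times\mathcal X$. Then $\HAX=\mathbb R$, $\phi=g=1$, $\Sigma=1$ and $C=\chi(\pi)\ne0$. Assumption~\ref{as:rkhs} holds with $c=3$ and $b=1$, so $\lambda=r_C=n^{-1/4}$, and
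\[
\hat\chi_{dr}(\pi)=P_n[\hat w\phiY]+\frac{1-P_n\hat w}{1+\lambda}\,P_n\phiY .
\]
The $x_i$ are almost surely distinct. Let $\hat\pi_0=1/2$ away from them, so that $r_{\pi_0}=0$. At $x_i$ we specify the probability of $a_i$ and give the remaining mass to the other action. In both examples $\hat\pi_0\ge1/4$.

a) Set $\hat\pi_0(a_i\mid x_i)=3/4$. All sample weights equal $2/3$, and
\[
\hat\chi_{dr}(\pi)-\chi(\pi)=-\frac{\lambda}{3(1+\lambda)}\,\chi(\pi)+O_p(n^{-1/2}).
\]

b) Set $\hat\pi_0(a_i\mid x_i)=3/(6+2y_i)$. The sample weights are $1+y_i/3$. By the law of large numbers, $\hat\chi_{dr}(\pi)-\chi(\pi)\to\{\phiY(1)-\phiY(-1)\}/6\ne0$ in probability.
\end{proof}

\subsection{Additional details}

Neither of the following remarks is needed for Theorem~\ref{thm:main}.

\begin{rem}[Case i) without spectral decay]
\label{rem:direction}
In case i), the vector $v$ in \eqref{eq:balance} is a function of the design. Applied to $v$, the noise term of \eqref{eq:split} is $P_n[\varepsilon\langle\phi,Rv\rangle]$. Its conditional second moment is at most $\kappa^2\langle v,Qv\rangle/(n\lambda^2)\le\kappa^2\|v\|^2/(n\lambda)$. Therefore
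\[
\|(\hat C-C)v\|=O_p\big(\|D\|_{S_2}+(n\lambda)^{-1/2}\big)\,\|v\|,\qquad (n\lambda)^{-1/2}=\lambda^{1/(2b)}r_C ,
\]
and case i) holds without Assumption~\ref{as:rkhs}~iii). Suppose also that $s=(c-1)/2<1$, and let $e_j$ be orthonormal eigenvectors for the $\sigma_j$. By dominated convergence,
\[
\frac{\|D\|_{S_2}^2}{r_C^2}=\sum_j\|Ge_j\|^2\Big(\frac{\lambda^{1-s}\sigma_j^s}{\sigma_j+\lambda}\Big)^2\longrightarrow0 .
\]
So $\|(\hat C-C)v\|=o_p(r_C)\|v\|$ when $c<3$.
\end{rem}

\begin{rem}[Dependence on the confidence level]
The regression rate quoted in \cite{zenati} carries a factor logarithmic in $1/\delta$. The same decompositions give this factor once \eqref{eq:var} is replaced by its exponential forms. Let $\delta\in(0,1/2]$ and $L=\log(2/\delta)$. For independent centered vectors in a separable Hilbert space with $\|\zeta_i\|\le m_i$, each of
\[
\Big\|\sum\zeta_i\Big\|\le\Big(2L\sum m_i^2\Big)^{1/2},\qquad
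\Big\|\sum\zeta_i\Big\|\le\Big(2L\sum\E\|\zeta_i\|^2\Big)^{1/2}+L\max_i m_i
\]
holds with probability at least $1-\delta$ \cite[Theorems~3.5 and~3.4]{pinelis}.

The second inequality bounds the random design term of \eqref{eq:split} by a multiple of $\sqrt{L/(n\lambda)}+L\|D\|_{S_2}/(n\lambda)\lesssim Lr_C$. Applied to $q=\sum_{\sigma_j\le\lambda}\langle e_j,\phi\rangle^2\in[0,\kappa^2]$, it gives $P_nq\lesssim Pq+L/n$. Hence
\[
\tr Q\le\lambda\,\#\{j:\sigma_j>\lambda\}+P_nq\lesssim L\lambda^{1-1/b}.
\]
Given the design, the first inequality bounds the noise term by a multiple of $\{L\tr Q/(n\lambda^2)\}^{1/2}\lesssim Lr_C$. So $\|\hat C-C\|_{S_2}\lesssim Lr_C$ with probability at least $1-3\delta$, and this bound can replace Lemma~\ref{lem:ridge} in Appendix~\ref{app:main}. In case i), for instance, three more uses of the first inequality in \eqref{eq:balance} show that for every $n$, with probability at least $1-6\delta$,
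\[
\|\hat\chi_{dr}(\pi)-\chi(\pi)\|\lesssim\sqrt{L/n}+Lr_C\big(\sqrt{L/n}+\hat r_{\pi_0}\big).
\]
\end{rem}

\section{Analysis of the Test}
\label{app:test}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Since $\sqrt n\,r_C\to\infty$, either rate condition forces $\hat r_{\pi_0}=o_p(1)$. Let $P_m$ denote the mean over the first half. For each policy, \eqref{eq:pointwise} gives
\[
P_m(\hat f-f)=P_m[(\hat w-w)\varepsilon]+(\hat C-C)v,\qquad \|v\|=O_p(n^{-1/2}+\hat r_{\pi_0}).
\]
The first term is $O_p(\hat r_{\pi_0}n^{-1/2})$, by \eqref{eq:weights} and by \eqref{eq:var} given the design. The second is $o_p(n^{-1/2})$ by Lemma~\ref{lem:ridge}, or by Remark~\ref{rem:direction} when $c<3$. From \eqref{eq:pointwise} we also get
\[
P_m\|\hat f-f\|^2\lesssim\hat r_{\pi_0}^2+\|\hat C-C\|_{S_2}^2=o_p(1).
\]
Under the null, $\varphi$ is bounded and centered, with covariance $\Gamma=P[\varphi\otimes\varphi]\ne0$. The bounds above show that $\tau=\sqrt m\,P_m\varphi+o_p(1)$, and likewise for $\tau'$. Together with the Cauchy--Schwarz inequality and \eqref{eq:var}, they also give $\|\hat\Gamma-\Gamma\|_{S_2}=o_p(1)$.

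By the central limit theorem in Hilbert space, $(\tau,\tau')\rightsquigarrow(Z,Z')$, where $Z$ and $Z'$ are independent centered Gaussian vectors with covariance $\Gamma$. Because $\Gamma\ne0$, we have $\langle\Gamma Z',Z'\rangle>0$ almost surely. The continuous mapping theorem then gives $T^\dagger\rightsquigarrow\langle Z,Z'\rangle/\langle\Gamma Z',Z'\rangle^{1/2}$. This limit is standard normal conditionally on $Z'$, and hence unconditionally.
\end{proof}

\end{document}
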